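# A direct proof of the misprice lemma for stabilized column generation

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a three-line proof of the misprice lemma of Pessoa, Uchoa, Poggi de Aragão and Rodrigues. The lemma concerns column generation with Wentges' smoothing, weight $\alpha\in(0,1]$ and exact pricing. It says that an iteration that finds no column of negative reduced cost closes at least a fraction $\alpha$ of the gap. The proof evaluates one column at three dual vectors. It needs neither the auxiliary Lagrangean functions of the original proof nor the dual polyhedron of the later in-out proof, although it rests on the same linearity as the latter. For constant $\alpha$ and a fixed master with integer data, we deduce an explicit polynomial bound on the number of misprices. We also reprove that the arc-time-indexed formulation dominates the time-indexed one, with a separating instance of four time periods.

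**Mathematics Subject Classification** 90C05 · 90C10 · 90C57

## 1 Introduction

Let $n$ jobs, indexed by $J=\{1,\dots,n\}$, be given together with $m$ identical machines. Job $j$ occupies one machine for $p_j$ consecutive periods, where $p_j$ is a positive integer, and costs $f_j(C_j)$ if it ends at time $C_j$. Jobs on the same machine may not overlap, and the total cost is to be minimized. The total tardiness problem is the case $f_j(C_j)=\max\{0,C_j-d_j\}$, where $d_j$ is a due date.

Lower bounds for this problem often come from the time-indexed formulation of Dyer and Wolsey [4]. A stronger arc-time-indexed formulation was found independently by Sourd [9], by Tanaka, Fujikuma and Araki [10], and by Pessoa, Uchoa, Poggi de Aragão and Rodrigues [8]. The last of these works solves its relaxation by column generation, stabilized by the smoothing method of Wentges [12]. The result that it singles out as its theoretical contribution is its Lemma 2, here called the *misprice lemma*. It guarantees a definite improvement of the Lagrangean bound whenever the smoothed pricing returns a useless column.

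The proof in [8] compares three Lagrangean functions through five of their properties. The simplest later proof known to us is by Pessoa, Sadykov, Uchoa and Vanderbeck [6,7], who identify smoothing with the in-out separation of Ben-Ameur and Neto [2] applied to the dual. Among recent works, Wang and Khir [11] refer to [7] for the convergence of smoothing, while Berden et al. [3] ensure convergence by falling back on unsmoothed pricing.

This paper contains the following:

- A proof of the misprice lemma, with no added hypothesis, by a single chain of two equalities and one inequality. It can be seen as the in-out proof with the geometry eliminated. Section 3.3 states what is saved and what is inherited.
- An explicit form of the polynomial bound on misprices announced in [8], for constant $\alpha$ and a fixed master with integer data.
- A proof of the dominance result of [8] (its Proposition 1) that can be checked by hand. The original separating instance has 600 periods, and the integrality of its arc-time-indexed optimum is stated without proof. Ours has four periods, and its bound is read from the last two jobs of a path.

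Proposition 1 and Lemmas 1 and 2 keep the numbers that they have in [8]. The only outside results used are basic linear programming theory and flow decomposition.

## 2 Formulations

Fix an integer horizon $T$. Let $y_j^t$ indicate that job $j$ starts at time $t$, for $0\le t\le T-p_j$. The linear relaxation of the time-indexed formulation is:

$$\text{Minimize}\quad \sum_{j\in J}\sum_{t=0}^{T-p_j} f_j(t+p_j)\,y_j^t \tag{1a}$$

S.t.

$$\sum_{t=0}^{T-p_j} y_j^t=1\qquad (j\in J), \tag{1b}$$

$$\sum_{j\in J}\ \sum_{u=\max\{0,\,t-p_j+1\}}^{\min\{t,\,T-p_j\}} y_j^u\le m\qquad (t=0,\dots,T-1), \tag{1c}$$

$$y\ge 0. \tag{1d}$$

The arc-time-indexed formulation is defined over an acyclic network. For $j\in J$ and $0\le t\le T-p_j$, node $(j,t)$ represents running job $j$ from $t$ to $t+p_j$. For $-1\le t\le T$, node $(0,t)$ represents being idle from $t$ to $t+1$. The source is $(0,-1)$ and the sink is $(0,T)$. An arc $(i,j)^t$ joins the node of $i$ that ends at time $t$ to the node of $j$ that starts at time $t$, whenever both exist, *except when* $i=j\in J$. The relaxation is:

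$$\text{Minimize}\quad \sum_{j\in J}\sum_{i,t} f_j(t+p_j)\,x_{ij}^t \tag{2a}$$

S.t.

$$\sum_{i,t}x_{ij}^t=1\qquad (j\in J), \tag{2b}$$

$$x \text{ is a non-negative source-sink flow of value } m. \tag{2c}$$

Let $P$ be the set of source-sink paths. We use flow decomposition [1] in the following form: in an acyclic network, every flow as in (2c) is a non-negative combination of source-sink paths, with weights adding up to $m$.

**Proposition 1** ([8]) *Every feasible solution of (2) yields a feasible solution of (1) of equal cost. On some single machine total tardiness instance with $T=\sum_j p_j$, the optimal value of (2) is strictly larger than that of (1).*

*Proof* As in [8] (see also [5]), let $y_j^t$ be the flow through node $(j,t)$. Then (2a) and (2b) become (1a) and (1b). Each path runs at most one job in each period and the path weights add up to $m$, which gives (1c).

Now take $m=1$, $T=4$, processing times $(1,1,2)$ and due dates $(2,3,2)$. Run from time 0 without idle time, the job sequences $(1,1,2,2)$ and $(3,3)$ cost 1 and 2. Their average is feasible for (1) and costs $3/2$.

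Consider any solution of (2). Its path weights add up to 1 and, by (2b), the average processing time of its paths is $4=T$. So no path of positive weight is idle between 0 and $T$. If such a path ends with job 1 or 3, that job is late by 2. If it ends with job 2, that job is late by 1. The preceding job then ends at time 3 and cannot be job 2, so it is also late by 1. Every path used thus costs at least 2. The schedule $(1,2,3)$ costs exactly 2, so the value of (2) is $2>3/2$. □

The idea of separating the two formulations by immediately repeated jobs is taken from [8].

Writing (2) in terms of path weights gives the Dantzig-Wolfe Master (DWM):

$$\text{Minimize}\quad \sum_{q\in P}c_q\lambda_q \tag{3a}$$

S.t.

$$\sum_{q\in P}a_{lq}\lambda_q=b_l\qquad (l=0,\dots,n), \tag{3b}$$

$$\sum_{q\in P}a_{lq}\lambda_q\ge b_l\qquad (l=n+1,\dots,r), \tag{3c}$$

$$\lambda\ge 0. \tag{3d}$$

Here $c_q$ is the cost of path $q$. Row 0 is $\sum_q\lambda_q=m$, rows 1 to $n$ express (2b), and (3c) holds any cuts that were added. From here on the scheduling structure plays no role, and $P$ may be any finite nonempty set of columns, such as the paths that survive preprocessing.

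Write $a_q$ for column $q$. For multipliers $\pi\in\mathbb R^{r+1}$ with $\pi_l\ge0$ for $l>n$, the reduced costs and the Lagrangean bound are

$$\bar c_q(\pi)=c_q-\pi\cdot a_q,\qquad L(\pi)=\pi\cdot b+m\min_{q\in P}\bar c_q(\pi). \tag{4}$$

This is the function $L$ of [8]. It is a lower bound because every feasible $\lambda$ satisfies

$$\sum_q c_q\lambda_q=\pi\cdot\sum_q a_q\lambda_q+\sum_q\bar c_q(\pi)\lambda_q\ \ge\ L(\pi).$$

## 3 Dual stabilization

Wentges' method keeps a stability center $\bar\pi$, the vector with the best bound found so far. It prices at a point between that center and the dual solution of the DWM restricted to the current columns.

**Algorithm 1** Smoothed column generation [8,12]

Input: $0<\alpha\le1$, $\varepsilon>0$ and a feasible restricted DWM, possibly with artificial columns.

- Set $\bar\pi\leftarrow\mathbf 0$.
- Repeat
  - Compute the value $Z_{RM}$ of the restricted DWM and an optimal dual solution $\pi_{RM}$, so that $Z_{RM}=\pi_{RM}\cdot b$.
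  - Set $\pi_{ST}\leftarrow\alpha\pi_{RM}+(1-\alpha)\bar\pi$.
  - Find $s\in P$ minimizing $\bar c_s(\pi_{ST})$.
  - If $L(\pi_{ST})>L(\bar\pi)$, set $\bar\pi\leftarrow\pi_{ST}$.
  - If $\bar c_s(\pi_{RM})<0$, insert column $s$.
- Until $Z_{RM}-L(\bar\pi)<\varepsilon$.

We call $Z_{RM}-L(\bar\pi)$ the *gap*. An iteration is a *misprice* if $\bar c_s(\pi_{RM})\ge0$.

### 3.1 The misprice lemma

In both statements below, $\bar\pi$ is the center that was used to form $\pi_{ST}$.

**Lemma 1** (Wentges [12]) *In any iteration in which $s$ is already a column of the restricted DWM,*

$$L(\pi_{ST})\ \ge\ L(\bar\pi)+\alpha\,\bigl(Z_{RM}-L(\bar\pi)\bigr). \tag{5}$$

Columns of the restricted DWM have non-negative reduced cost at $\pi_{RM}$. Lemma 1 is therefore a special case of the main result, which we prove from the definitions.

**Lemma 2** ([8]) *Inequality (5) holds at every misprice.*

*Proof* Since $s$ attains the minimum in (4) at $\pi_{ST}$, and $\bar c_s$ is affine,

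$$
\begin{aligned}
L(\pi_{ST})&=\pi_{ST}\cdot b+m\,\bar c_s(\pi_{ST})\\
&=\alpha\,\bigl[Z_{RM}+m\,\bar c_s(\pi_{RM})\bigr]+(1-\alpha)\,\bigl[\bar\pi\cdot b+m\,\bar c_s(\bar\pi)\bigr]\\
&\ge\alpha\,Z_{RM}+(1-\alpha)\,L(\bar\pi).
\end{aligned}
$$

The last step uses $\bar c_s(\pi_{RM})\ge0$ in the first bracket and (4) in the second. □

Three facts can be read from this computation:

- The left side of (5) exceeds the right side by exactly
$$m\alpha\,\bar c_s(\pi_{RM})+m(1-\alpha)\Bigl(\bar c_s(\bar\pi)-\min_{q\in P}\bar c_q(\bar\pi)\Bigr).$$
For $\alpha<1$, a misprice therefore gives equality in (5) if and only if $s$ has zero reduced cost at $\pi_{RM}$ and is also a cheapest column at $\bar\pi$.
- Only one iteration is involved, so $\alpha$ may change between iterations. Given an incumbent value $Z_{INC}$ with $L(\bar\pi)<Z_{INC}<Z_{RM}$, the implementation in [8] takes $\alpha=0.1\,(Z_{INC}-L(\bar\pi))/(Z_{RM}-L(\bar\pi))$. A misprice then gains at least $0.1\,(Z_{INC}-L(\bar\pi))$, as noted there.
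- Variable fixing may shrink $P$ after $L(\bar\pi)$ has been computed. Inequality (5) remains true with the stored value, because $s$ was among the columns over which that minimum was taken.

### 3.2 Counting the misprices

In this subsection $\alpha$ is constant, the DWM is feasible and does not change, and no column is deleted from the restricted DWM. If artificial columns are used, we make the usual assumption on their costs: the DWM enlarged by them has an optimal solution, and no optimal solution uses them. Let $G_0$ be the first value of $Z_{RM}$ minus $L(\mathbf 0)$.

**Corollary 1** *Under these assumptions:*

*(i) Algorithm 1 stops, after at most $1+\alpha^{-1}\ln\max\{1,G_0/\varepsilon\}$ misprices.*

*(ii) Suppose that all costs, coefficients and right-hand sides, artificial columns included, are integers of absolute value at most $K$. Let $D=((r+1)K)^{r+1}$ and $\varepsilon=D^{-2}$. Then the last restricted DWM gives an optimal solution of the DWM, and the number of misprices is at most*

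$$1+\alpha^{-1}\bigl(\ln 2+4(r+1)\ln((r+1)K)\bigr).$$

*Proof* (i) The gap never grows, since $Z_{RM}$ never increases and $L(\bar\pi)$ never decreases. By Lemma 2, a misprice multiplies it by at most $1-\alpha\le e^{-\alpha}$. If the algorithm continues after its $k$th misprice, then $\varepsilon\le e^{-\alpha k}G_0$, which gives the bound. Every other iteration inserts a new column, and this can happen at most $|P|$ times.

(ii) Add slack variables to (3c). A determinant of order at most $r+1$ formed from the data has absolute value at most $D$. By Cramer's rule, every basic feasible solution has entries at most $D$, and its cost is a fraction with denominator at most $D$. Both $Z_{RM}$ and the optimal value $Z^*$ of the DWM are costs of basic feasible solutions. Hence they are equal or differ by at least $D^{-2}$. At termination,

$$L(\bar\pi)\le Z^*\le Z_{RM}<L(\bar\pi)+D^{-2},$$

so $Z_{RM}=Z^*$. The last restricted solution is thus optimal for the enlarged DWM and uses no artificial column. Finally, $G_0\le (r+1)KD+K^2\le 2D^2$, so $G_0/\varepsilon\le2D^4$ and (i) gives the stated count. □

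The polynomial bound applies to misprices only, and not to the iterations that insert columns.

### 3.3 In what sense is the proof simpler?

The proof in [8] defines a restricted Lagrangean function $L(X,\cdot)$ for each column set $X$. It uses three of them, for the current set $S$, for $S\cup\{s\}$ and for $P$. It lists five properties: their ordering, their concavity, two identities at $\pi_{RM}$ and $\pi_{ST}$, and a criterion for $s$ to have negative reduced cost. It then argues by contraposition. The proof above has no auxiliary optimization problem and never mentions $S$.

The in-out proof [6,7] is much closer to ours. We recall its outline from memory and in our notation. It adds a coordinate $\eta$ and considers the polyhedron

$$H=\{(\pi,\eta):\ \eta\le\pi\cdot b+m\,\bar c_q(\pi)\ \text{ for all } q\in P\}.$$

It takes $(\bar\pi,L(\bar\pi))\in H$ as an in-point, $(\pi_{RM},Z_{RM})$ as an out-point, and their convex combination as a separation point. Pricing is identified with exact separation over $H$, and negative reduced cost with cutting off the out-point. There are then two cases. If the separation point lies in $H$, then (5) holds. Otherwise the inequality of $s$ cuts it off while holding at the in-point. It must then cut off the out-point as well, and there is no misprice.

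Our proof dispenses with the extra coordinate, the polyhedron, the translation between columns and cuts, and the case distinction. It keeps the fact that drives the in-out argument, namely that the expression attached to a single column is affine along the segment. Credit for that idea belongs to [2,6,7]. The saving over those works is therefore modest: it is a shorter derivation from the same principle, and a computation this short may well have been noticed by others.

## 4 Conclusions

The misprice lemma of [8] follows from expanding the reduced cost of the priced column and bounding the two resulting terms, one by the hypothesis and the other by the definition of $L$. The same expansion gives the exact slack in the lemma and covers variable smoothing weights and variable fixing. For a constant weight and a fixed master with integer data, it leads to an explicit polynomial bound on the number of misprices. The strictness in the dominance of the arc-time-indexed formulation can be verified on three jobs and four periods, without solving a linear program.
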